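# SMOOTH EXACT REFORMULATION OF NONLINEAR INTEGER PROGRAMMING WITHOUT ADDITIONAL LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty of Zhang, Gao and Zhu turns a Lipschitz integer program on a box into a continuous problem with the same global minimizers, but it makes every integer point a local minimizer. For an arbitrary real function on the integer points of an $n$-dimensional box, we construct an explicit $C^\infty$ reformulation that is exact both globally and locally. Its local minimizers are precisely the integer points that no unit step improves, and all its other critical points are nondegenerate with a direction of negative curvature. Every positive penalty parameter works, and one evaluation uses at most $2n+1$ values of the objective. On bounded boxes with sides of length at least two, no deterministic black-box $C^2$ reformulation achieves the same second-order exactness with fewer values. For deterministic black-box $C^1$ reformulations, removing the remaining critical points costs exponentially many values, even if this is required only when the discrete local minimizer is unique.

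*Key words:* Integer programming, Exact penalty, Local minimizer, Strict saddle point, Evaluation complexity.

## 1. Introduction

A nonlinear integer program can be passed to a continuous solver by penalizing fractional coordinates. Following Ge and Huang [1989], Zhang, Gao and Zhu [1999] proved that if $f$ has Lipschitz constant $L$ in the maximum norm on a bounded box with integral vertices, then $f+\mu\sum_i|\sin\pi x_i|$ has the same minimizers as the integer program for $\mu>L/2$. Their smooth penalty $\mu\sum_i\sin^2\pi x_i$ is exact after rounding if $\mu>\max(8M,L^2/16m)$, where $M$ bounds $|f|$ and $m$ is a lower bound on the gaps between its values at integer points. Lucidi and Rinaldi [2010] gave further families of exact penalties, and Horländer, Schmidt and Thürauf [2026] obtained a mixed-binary reformulation that satisfies constraint qualifications. These reformulations do not tell good integer points from bad ones locally. In fact, a fixed penalty that is exact for all $L$-Lipschitz objectives makes every integer point a strict local minimizer (Lemma 2.1).

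More is known for binary problems. Banerjee, Mahapatra and Chaudhury [2026], the closest work known to us, construct a relaxation of the quadratic Ising problem whose local minimizers correspond to the one-flip local minimizers; see also Sun et al. [2026]. For general objectives, the extension of Lovász [1983] uses $n+1$ values but is nonsmooth. The multilinear extension uses $2^n$ values and is in general nonsmooth between unit cubes. Karalias et al. [2022] study a class of such extensions that preserve the minimum. Smooth interpolations of discrete data also appear in hardness proofs (Fearnley et al. [2020], Bernasconi et al. [2026], Kontogiannis, Panageas and Pollatos [2026]).

In this paper we strengthen the equivalence theorem of Zhang, Gao and Zhu. Theorem 2.1 gives, for an arbitrary objective on a possibly unbounded box, a $C^\infty$ function of the same variables with the same global minimizers. It needs no rounding and none of the constants $L,M,m$. Its second-order stationary points are exactly the discrete local minimizers. The cost is at most $2n+1$ values of the objective per evaluation. Section 3 treats constraints and larger neighbourhoods. Section 4 proves, for deterministic black-box reformulations on bounded boxes, that the number of values is optimal and that the saddle points cannot be removed at subexponential cost. Section 5 shows that on a bounded box gradient descent with a small fixed step reaches a discrete local minimizer from almost every starting point. Discrete local minimizers that are not global do remain, and we claim no bound on the number of iterations.

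The idea of cancelling a minimum against an adjacent saddle comes from Morse theory (Milnor [1965], Forman [1998]; see Benedetti [2016] for the passage between the discrete and smooth theories). The blending formula below is a Boolean sum in the sense of Gordon [1971]. Our contribution is an explicit cancellation that can be evaluated locally with the least possible information, together with the lower bounds.

## 2. Unconstrained Case

Let $X\subseteq R^n$ be a product of closed intervals of positive length whose endpoints are integers or infinite, and let $X_I=X\cap Z^n$. We study

$$(UP)_I\quad\begin{cases}\min & f(z)\\ \text{s.t.} & z\in X_I,\end{cases}$$

where $f:X_I\to R$ is arbitrary. The *cell* of $z\in X_I$ is $\{x\in X:\|x-z\|_\infty\le 1/2\}$.

**Definition 2.1.** Two points of $X_I$ are *neighbours* if they differ by a vector $\pm e_i$. A point is a *discrete local minimizer* if no neighbour has a smaller value of $f$. A point $x\in X$ is a *KKT point* of $F$ if $\nabla F(x)^Td\ge0$ whenever $x+d\in X$. It is a *second-order point* if in addition $d^T\nabla^2F(x)d\ge0$ whenever $x+d\in X$ and $\nabla F(x)^Td=0$.

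Every local minimizer over $X$ of a $C^2$ function is a second-order point. We first explain why the additive form of the penalty has to be given up.

**Lemma 2.1.** *Suppose that $P:X\to R$ is such that, for every $L$-Lipschitz $f$ on $X$, the minimizers of $f+P$ over $X$ are the optimal solutions of $(UP)_I$. Then for every such $f$, every point of $X_I$ is a strict local minimizer of $f+P$.*

*Proof.* Taking $f=0$ shows that $P$ is constant on $X_I$, and we may take this constant to be zero. Taking $f=-L\operatorname{dist}(\cdot,X_I)$ shows that $P(x)>L\operatorname{dist}(x,X_I)$ for $x\notin X_I$. Hence, for any $L$-Lipschitz $f$, we have $f(x)+P(x)>f(z)$ when $x\notin X_I$ and $z$ is a nearest integer point. □

We now construct the reformulation. Let $v=h\circ f$, where $h$ is strictly increasing and negative on the range of $f$. The choice $v=\arctan f-2$ is always available. If a strict upper bound $M$ for $f$ is known, one may take $v=f-M$.

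If $z$ is a discrete local minimizer, put $e(z)=0$. Otherwise let $z+e(z)$ be a neighbour of least value, with ties broken by a fixed rule, and call the edge from $z$ to $z+e(z)$ *selected*. Let $\varepsilon_z>0$ be the least of $|v(z)|/2$ and the nonzero numbers $|v(y)-v(z)|$, where $y$ is a neighbour of $z$.

We use two fixed cutoff functions. The first is

$$\chi(t)=\exp(-\tan^2 2\pi t)\ \text{ for }|t|<1/4,\qquad \chi(t)=0\ \text{ otherwise}.$$

It is smooth, even and nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi''(0)<0$. Since $e^{-s}\le 1/(1+s)$ for $s\ge0$,

$$1-\chi(t)\ge\sin^2 2\pi t\ge16t^2\qquad(|t|\le1/4).\tag{2.1}$$

The second is $\rho=e^{-H}$ on $[0,1/2)$, with $\rho(1/2)=0$, where

$$H(t)=0\ \text{ for } t\le 1/4,\qquad H(t)=\frac{e^{-1/(t-1/4)}}{1/2-t}\ \text{ for } 1/4<t<1/2.$$

On $(1/4,1/2)$, $H$ is a product of two positive, increasing, convex functions. Thus $H$ is smooth and convex on $[0,1/2)$, and $H'>0$ on $(1/4,1/2)$. All derivatives of $\rho$ vanish at $1/2$.

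For $z\in X_I$ and a neighbour $z+e$, put $\delta=v(z+e)-v(z)$. For $0\le t\le1/2$ define

$$a(t)=\begin{cases}-\varepsilon_z t,& e=e(z),\\ \varepsilon_z t,& e=-e(z),\\ \varepsilon_z t^2,&\text{otherwise},\end{cases}\qquad b(t)=\begin{cases}\delta t,&\delta\ne0,\\ |v(z)|\,t(1-t),&\delta=0,\end{cases}$$

and let $\varphi_{z,e}=\rho a+(1-\rho)b$.

**Lemma 2.2.** *The function $\varphi=\varphi_{z,e}$ satisfies $\min(\delta,0)/2\le\varphi\le|v(z)|/2$. Moreover:*

(i) *if $\delta>0$, then $\varphi'>0$ on $(0,1/2]$;*

(ii) *if $\delta=0$, then $\varphi'>0$ on $(0,1/2)$, $\varphi'(1/2)=0$ and $\varphi''(1/2)<0$;*

(iii) *if $e=e(z)$, then $\varphi'<0$ on $[0,1/2]$;*

(iv) *if $\delta<0$ and $e\ne e(z)$, then $\varphi'$ has exactly one zero in $(0,1/2]$. This zero lies in $(1/4,1/2)$, and $\varphi''<0$ there.*

*Proof.* The bounds hold for both $a$ and $b$, by the choice of $\varepsilon_z$ and because $\delta<|v(z)|$. So they hold for $\varphi$. We have

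$$\varphi'=\rho a'+(1-\rho)b'+\rho'(a-b),\qquad \rho'\le0,$$

and $\varphi$ has the same derivatives as $b$ at $1/2$. In cases (i) and (ii), $a\le\varepsilon_zt\le b$, and $a',b'>0$ on $(0,1/2)$. In case (iii), $a\ge b$ and $a',b'<0$. This proves the first three statements.

In case (iv), $a=\varepsilon_zt^s$ with $s\in\{1,2\}$. For $0<t<1/2$,

$$\frac{\varphi'(t)}{\rho(t)\,t^{s-1}}=s\varepsilon_z-\varepsilon_z tH'(t)-|\delta|\Big(\frac{e^{H(t)}-1}{t^{s-1}}+t^{2-s}H'(t)\Big).$$

The right side equals $s\varepsilon_z$ on $(0,1/4]$. The bracket is nondecreasing, since $H$ and $e^H-1$ are convex, nondecreasing and zero at $0$. On $(1/4,1/2)$ the function $tH'(t)$ has positive derivative and tends to infinity. So the right side has exactly one zero, and its derivative is negative there. Finally, $\varphi'(1/2)=\delta<0$. □

Let $x$ lie in the cell of $z$. Put $t_i=|x_i-z_i|$. If $t_i>0$, put $e^i=\operatorname{sign}(x_i-z_i)e_i$ and $\varphi_i=\varphi_{z,e^i}(t_i)$. If $t_i=0$, put $\varphi_i=0$. Write

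$$\chi_i=\chi(t_i),\qquad \omega_i=\prod_{j\ne i}\chi_j,\qquad W=\prod_i\chi_i+\sum_i(1-\chi_i)\omega_i .$$

Here $0\le W\le1$, since $W$ is the probability of at most one failure in independent trials with success probabilities $\chi_i$. For $\mu>0$ define

$$F(x)=v(z)W+\sum_{i=1}^n\varphi_i\omega_i+\mu p_2(x),\qquad p_2(x)=\sum_{i<j}\sin^2\pi x_i\,\sin^2\pi x_j.\tag{2.2}$$

Our continuous problem is

$$(UP_\mu)_2\quad\begin{cases}\min & F(x)\\ \text{s.t.} & x\in X.\end{cases}$$

The penalty $p_2$ vanishes along all lattice edges, so it puts no barrier between neighbours. Formula (2.2) gives $F(z)=v(z)$ and $F(z+te)=v(z)+\varphi_{z,e}(t)$. It also gives

$$F(x)=(v(z)+\varphi_i)\,\omega_i+\mu p_2(x)\qquad\text{if }t_i\ge1/4,\tag{2.3}$$

where $v(z)+\varphi_i<0$ by Lemma 2.2.

**Lemma 2.3.** *$F$ is well defined and extends to a $C^\infty$ function on a neighbourhood of $X$. For $x$ in the cell of $z$,*

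$$\partial_jF(x)=-\varepsilon_z\,e(z)_j\,\omega_j\qquad\text{if }t_j=0,\tag{2.4}$$

$$\nabla F(x)^Te^j=\big(v(z+e^j)-v(z)\big)\,\omega_j\qquad\text{if }t_j=1/2.\tag{2.5}$$

*Proof.* Put $u=x_i-z_i$. For $|u|\le1/4$, $\varphi_i$ equals $\varepsilon_zu^2$ if $e(z)_i=0$, and $-\varepsilon_ze(z)_iu$ otherwise. Hence $F$ is smooth where all $t_i<1/2$, and the same polynomials extend it across the boundary of $X$.

Near a point where two of the $t_i$ equal $1/2$, we have $F=\mu p_2$ in every cell. Near a point where only $t_i$ equals $1/2$, formula (2.3) holds in both adjacent cells. The two ends of the edge give the same polynomial $v+b$ in $x_i$. From either side, $v+\varphi_i$ agrees with this polynomial to infinite order at the midpoint. So the two formulas join smoothly.

Equation (2.4) holds because $\chi_j$ and $\sin^2\pi x_j$ have zero derivative at integers. Equation (2.5) follows from (2.3) and $\varphi'(1/2)=\delta$. □

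A *unit face* of $X$ is a face of a unit lattice cube contained in $X$. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

**Lemma 2.4.** *The critical points of $F$ in $X$ are all nondegenerate, and they are exactly the following:*

(a) *the discrete local minimizers, which have index $0$;*

(b) *one point inside each lattice edge that is not selected, which has index $1$;*

(c) *the centre of each unit face of dimension $k\ge2$, which has index $k$.*

*At points of types* (b) *and* (c), *$\partial_j^2F<0$ for every nonintegral coordinate $x_j$.*

*Proof.* Let $x$ lie in the cell of $z$ and put $S=\{i:t_i>0\}$.

*Case 1: $S$ is empty.* By (2.4), $z$ is critical exactly when $e(z)=0$. In that case $F$ is even in each $x_i-z_i$ near $z$, and equals $v(z)+\varepsilon_zt_i^2$ on the $i$-th axis. So its Hessian is $2\varepsilon_zI$.

*Case 2: $S=\{i\}$.* A critical point must satisfy $\varphi_{z,e^i}'(t_i)=0$. By Lemma 2.2 this happens nowhere on a selected edge, and exactly once on any other edge. The zero is at the midpoint if the two end values are equal, and otherwise in the half next to the higher end. There $t_i>1/4$, so by (2.3) $F$ is locally even in each $x_j-z_j$ with $j\ne i$. The point is therefore critical, and its Hessian is diagonal. The $i$-th entry is $\varphi''<0$, and the other entries equal

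$$(v(z)+\varphi_i)\chi''(0)+2\pi^2\mu\sin^2\pi x_i>0.$$

*Case 3: $|S|\ge2$.* Here $\partial p_2/\partial t_j>0$ whenever $0<t_j<1/2$.

Suppose first that all $t_i<1/4$. Then $\varphi_i=a_i$, the value at $t_i$ of the corresponding function $a$ (with $a_i=0$ for $i\notin S$). If some $j\in S$ has $e^j=-e(z)$, choose this $j$. Otherwise choose any $j\in S$ with $e^j\ne e(z)$, which is possible since $|S|\ge2$. In both cases $\partial a_j/\partial t_j>0$, and $a_i\le\varepsilon_zt_i^2$ for all $i\ne j$. Regrouping (2.2) gives

$$F-\mu p_2=(v(z)+a_j)\,\omega_j+\chi_j\sum_{i\ne j}\big[v(z)(1-\chi_i)+a_i\big]\prod_{l\ne i,j}\chi_l .$$

Each square bracket is nonpositive by (2.1), and $\chi_j$ is nonincreasing in $t_j$. Thus $\partial F/\partial t_j>0$, and $x$ is not critical.

Suppose next that the largest of the distances, say $t_i$, is at least $1/4$. For $j\in S\setminus\{i\}$, the first term of (2.3) is nondecreasing in $t_j$. So $\partial F/\partial t_j>0$ unless $t_j=1/2$. At a critical point, therefore, all these $t_j$ equal $1/2$, and so does $t_i$ by maximality. This says that $x$ is the centre of a unit face of dimension $k=|S|$. Near such a centre $F=\mu p_2$. The gradient vanishes, and the Hessian is diagonal, with entries $-2\pi^2\mu(k-1)$ for $j\in S$ and $2\pi^2\mu k$ for $j\notin S$. □

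We can now compare the two problems.

**Theorem 2.1.** *For every $f:X_I\to R$ and every $\mu>0$, the $C^\infty$ function $F$ has the following properties.*

(i) *$F=v$ on $X_I$, $\inf_XF=\inf_{X_I}v$, and $(UP_\mu)_2$ and $(UP)_I$ have the same optimal solutions.*

(ii) *The local minimizers of $(UP_\mu)_2$, its second-order points and the discrete local minimizers of $f$ are the same set.*

(iii) *Every KKT point is one of the nondegenerate critical points listed in Lemma 2.4.*

(iv) *$F(x)$ and its derivatives at $x$ are determined by the values of $f$ at a nearest integer point and its neighbours, hence by at most $2n+1$ values.*

*Proof.* (i) Let $x$ lie in the cell of $z$. Note that $v(z)W\ge v(z)$.

Suppose that $z$ is a discrete local minimizer. By Lemma 2.2, $\varphi_i>0$ whenever $t_i>0$. If exactly one $t_i$ is positive, then $F(x)=v(z)+\varphi_i$. If at least two are positive, then $p_2(x)>0$. Hence

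$$F(x)>v(z)\qquad\text{for }x\ne z.\tag{2.6}$$

Suppose that $z$ is not a discrete local minimizer. At most one term $\varphi_i\omega_i$ is negative. Indeed, if some $t_i\ge1/4$, all the other terms vanish. If all $t_i<1/4$, a negative term requires $e^i=e(z)$. The lower bound in Lemma 2.2 now gives

$$F(x)\ge\tfrac12\big(v(z)+v(z+e(z))\big)>v(z+e(z)).\tag{2.7}$$

By (2.6) and (2.7), every noninteger point has a larger value than some integer point. This proves (i).

(iii) Let $x$ be a KKT point. If $x_j$ is interior to its interval, then $\partial_jF(x)=0$. If $x_j$ is the upper endpoint, the KKT condition gives $\partial_jF(x)\le0$. But then $e(z)_j\le0$, so (2.4) gives $\partial_jF(x)\ge0$. Lower endpoints are symmetric. Thus $\nabla F(x)=0$.

(ii) A nonintegral coordinate can be varied in both directions within $X$. So points of types (b) and (c) are not second-order points. Points of type (a) are strict local minimizers by (2.6).

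(iv) On the cell of $z$, formula (2.2) involves only $v(z)$ and the values at the neighbours of $z$. □

**Remark.** With $v=f-M$, the function $F+M$ interpolates $f$ itself. Inequalities (2.6) and (2.7) also show that from any $x\in X$ one reads off an integer point $y$ with $v(y)\le F(x)$. Thus approximate solutions transfer without loss.

## 3. Constrained Case

We next treat

$$(P)_I\quad\begin{cases}\min & f(z)\\ \text{s.t.} & z\in S_I,\end{cases}$$

where $S_I=\{z\in X_I:g_i(z)\le0,\ i=1,\dots,m\}$ is nonempty and $f,g_i$ are arbitrary real functions on $X_I$. Put $p(z)=\sum_i\max(0,g_i(z))$ and

$$v(z)=\begin{cases}\arctan f(z)-2,&z\in S_I,\\ -1/(3+p(z)),&z\notin S_I.\end{cases}$$

Since $\pi/2-2<-1/3$, the function $v$ ranks feasible points by $f$, ranks infeasible points by $p$, and puts all feasible points first. Its minimizers are the optimal solutions of $(P)_I$. No lower bound on the positive values of $p$ is needed.

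Unit steps may be too weak when there are constraints, so we allow any finite set $D\subset Z^n\setminus\{0\}$ of moves. Call $z\in X_I$ *$D$-minimal* if $v(z+d)\ge v(z)$ for all $d\in D$ with $z+d\in X_I$.

For each $d\in D$, fix a shortest lattice path $0=\gamma_0^d,\gamma_1^d,\dots,\gamma_\ell^d=d$, where $\ell=\|d\|_1$. Let $w(y)$ be the least of $v(y)$ and the numbers

$$(1-j/\ell)\,v(z)+(j/\ell)\,v(z+d),\qquad z=y-\gamma_j^d,\tag{3.1}$$

taken over those $d\in D$ and $0\le j<\ell$ for which $z,z+d\in X_I$ and $v(z+d)<v(z)$.

**Theorem 3.1.** *Let $F$ be given by (2.2) with $w$ in place of $v$, and let $\mu>0$. Then the minimizers of $F$ over $X$ are exactly the optimal solutions of $(P)_I$. Every second-order point of $F$ is a $D$-minimal integer point. One evaluation of $F$ uses $f$ and the $g_i$ at no more than $(2n+1)(1+2\sum_{d\in D}\|d\|_1)$ points.*

*Proof.* Suppose that $w(y)$ equals one of the numbers (3.1). The neighbour $y'=z+\gamma_{j+1}^d$ of $y$ lies in $X_I$, because a shortest path is monotone in each coordinate. Also

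$$w(y')\le\Big(1-\frac{j+1}{\ell}\Big)v(z)+\frac{j+1}{\ell}\,v(z+d)<w(y).$$

So at a discrete local minimizer $y$ of $w$, none of the numbers (3.1) equals $w(y)$, and therefore $w(y)=v(y)$. Such a point is $D$-minimal, since an improving move would give a number (3.1) with $j=0$, equal to $v(y)$.

We have $w\le v$, and each number (3.1) exceeds a value of $v$. Hence $\inf w=\inf v$, and every minimizer of $v$ minimizes $w$. Conversely, a minimizer of $w$ is a discrete local minimizer of $w$, so it minimizes $v$. Now apply Theorem 2.1 to the negative function $w$. □

**Remark.** If every $D$-minimal point is optimal, then every second-order point of $F$ is a global solution. For example, let $f$ be separable convex, let the only constraint be $\sum_iz_i=b$, and take $D=\{\pm e_i\}\cup\{e_i-e_j:i\ne j\}$. A unit step reduces the violation at any infeasible point. A feasible point that no exchange $e_i-e_j$ improves is optimal, by the M-optimality criterion (Murota [2003]).

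## 4. Lower Bounds for General Reformulations

In this section $X$ is bounded. We show that the number of values in Theorem 2.1 cannot be reduced, and that its saddle points cannot be removed cheaply.

**Definition 4.1.** A *$C^r$ reformulation with $k$ evaluations* assigns to every $f\in C^\infty(R^n)$ a function $F_f\in C^r(X)$, subject to one condition. For each $x\in X$, a deterministic procedure finds $F_f(x)$ from at most $k$ adaptively chosen queries. A query returns the value and all derivatives of $f$ at one point of $X$.

Fix a smooth function $\beta$ with $\beta(0)=1$ and support in $(-1/2,1/2)^n$. We use only the finitely many objectives

$$f_c(x)=\sum_{z\in X_I}c(z)\beta(x-z),\qquad c:X_I\to Z\cap[-K,K],\quad K=2|X_I|,$$

and write $F_c$ for $F_{f_c}$. These objectives share constants $L$, $M$ and $m$, so giving the procedure such constants does not affect the bounds below. Each query about $f_c$ can be answered from a single value $c(z)$.

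**Lemma 4.1.** *For each $x\in X$ there is a decision tree, making at most $k$ queries to the values $c(z)$, whose leaf determines all derivatives of $F_c$ at $x$ of order at most $r$.*

*Proof.* There are finitely many trees of depth at most $k$. For such a tree $T$, let $A_T$ be the set of $x\in X$ such that $F_c(x)=F_{c'}(x)$ whenever $c$ and $c'$ reach the same leaf. The sets $A_T$ are closed and cover $X$. So the union of their interiors is dense in $X$, and any given $x$ lies in the closure of the interior of some $A_T$. If $c$ and $c'$ reach the same leaf of this $T$, then $F_c=F_{c'}$ on that interior. By continuity, their derivatives of order at most $r$ agree at $x$. □

Let $\nu$ be the largest number of neighbours of a point of $X_I$. Thus $\nu=2n$ if all sides of $X$ have length at least two, and $\nu=n$ for $X=[0,1]^n$. The function (2.2) uses at most $\nu+1$ values.

**Theorem 4.1.** *Consider a $C^2$ reformulation with $k$ evaluations. Suppose that, for every $f$, every second-order point of $F_f$ is at $\ell_\infty$-distance less than $1/2$ from a discrete local minimizer of $f$. Then $k\ge\nu+1$.*

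*Proof.* Let $z$ have $\nu$ neighbours and put $c(y)=\|y-z\|_1$. The only discrete local minimizer of $c$ is $z$. A global minimizer $x^*$ of $F_c$ is a second-order point, so $\|x^*-z\|_\infty<1/2$.

Suppose $k\le\nu$. On input $c$, the tree of Lemma 4.1 for $x^*$ fails to query some point $y$ among $z$ and its neighbours. Change $c(y)$ to $2$ if $y=z$, and to $-1$ otherwise, and call the result $c'$. Then $z$ is not a discrete local minimizer of $c'$. But $F_c$ and $F_{c'}$ have the same gradient and Hessian at $x^*$, so $x^*$ is a second-order point of $F_{c'}$. This contradicts the hypothesis. □

When there are several discrete local minimizers, saddle points between them are to be expected. The next theorem shows that unwanted KKT points are unavoidable even when there is only one. Its proof adapts known ideas. The passage from a parity principle to a polynomial identity goes back to Beame et al. [1998]; see Buresh-Oppenheim and Morioka [2004] for the separation of local search from parity arguments. The linear functional in Step 3 is that of de Rezende et al. [2020], and the path argument is that of Cook [1974].

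**Theorem 4.2.** *Write $X=X'\times X''$ by splitting the coordinates into two groups, and suppose that each factor contains at least $N$ integer points. Consider a $C^1$ reformulation with $k$ evaluations. Suppose that, whenever $f$ has exactly one discrete local minimizer $z$, every KKT point $x$ of $F_f$ satisfies $\|x-z\|_\infty<1/2$. Then*

$$k\ge\frac{\sqrt N-1}{n+1}.$$

*In particular, for $X=[0,R]^n$ with $n\ge2$ and an integer $R\ge1$, one may take $N=(R+1)^{\lfloor n/2\rfloor}$.*

*Proof.* Put $q=(n+1)k+1$, and suppose that $q^2<N$. Call $c$ *unimodal* if it has exactly one discrete local minimizer.

*Step 1: a parity identity.* Let $\Delta\supset X$ be an $n$-simplex with barycentric coordinates $\lambda_0,\dots,\lambda_n$, and let $\Pi$ be the Euclidean projection onto $X$. The map

$$\Phi_c(x)=\Pi\big(\Pi x-\nabla F_c(\Pi x)\big)$$

is continuous from $\Delta$ to $X$, and its fixed points are the KKT points of $F_c$. Label $x\in\Delta$ by the least $j$ with $\lambda_j(x)>0$ and $\lambda_j(\Phi_c(x))\le\lambda_j(x)$. Such a $j$ exists because barycentric coordinates sum to one. By Sperner's lemma, every triangulation of $\Delta$ has an odd number of $n$-simplices whose vertices carry all $n+1$ labels. Call these simplices *complete* for $c$.

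A limit of complete simplices with diameters tending to zero is a fixed point of $\Phi_c$. There are finitely many $c$. So we can fix one triangulation so fine that, for every unimodal $c$, each complete simplex lies in the open cube of radius $1/2$ about the minimizer of $c$. For each $n$-simplex $\sigma$, let $z_\sigma\in X_I$ be the centre of such a cube containing $\sigma$ if there is one, and an arbitrary point of $X_I$ otherwise. Then:

(*) If $c$ is unimodal and $\sigma$ is complete for $c$, the discrete local minimizer of $c$ is $z_\sigma$.

By Lemma 4.1, applied to the projections of the vertices of $\sigma$, a tree $T_\sigma$ of depth at most $(n+1)k$ decides whether $\sigma$ is complete.

The integer points of a box can be listed so that consecutive ones are neighbours. Doing this for $X'$ and $X''$ identifies $X_I$ with a grid of pairs $(i,j)$, $i,j\ge0$, with at least $N$ rows and $N$ columns. Adjacent grid points are neighbours in $X_I$. Put $o=(0,0)$ and $\ell(i,j)=i+j$, so that $\ell<|X_I|$. The *successors* of $(i,j)$ are those of $(i+1,j)$ and $(i,j+1)$ that lie in the grid. For $\xi\in\{0,1\}^{X_I}$ with $\xi_o=0$, define

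$$c_\xi(z)=(2\xi_z-1)\,\ell(z).$$

Take an accepting leaf of some $T_\sigma$. Let $Q$ consist of $z_\sigma$ and the points queried on the way to this leaf, so that $|Q|\le q$. Let $B$ be the set of points whose row and column both meet $Q$. Then $Q\subseteq B$ and $|B|\le q^2<N$. The complement of $B$ is the union of the rows and columns that miss $Q$. There is at least one of each, so the complement is nonempty and connected.

Whether $c_\xi$ reaches the leaf depends only on $\xi|_B$. Counting complete simplices modulo $2$ therefore gives, for all $\xi$ with $\xi_o=0$,

$$1=\sum_{(\sigma,\,\text{leaf},\,\alpha)}\ \prod_{z\in B}(\xi_z+\alpha_z+1)\pmod 2.\tag{4.1}$$

Here $\alpha$ runs over the restrictions $\xi|_B$ that lead to the given accepting leaf.

*Step 2: the form of the terms.* We claim that for each term of (4.1) there is a point $z\in B$ with $\alpha_z=0$, all of whose successors lie in $B$ and have $\alpha$-value $1$.

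Suppose not. Choose $z^*\notin B$, and define $c(z)=(2\alpha_z-1)\ell(z)$ on $B$. Outside $B$, let $c(z)$ be $-K$ plus the graph distance from $z$ to $z^*$ within the complement of $B$. All values outside $B$ are then smaller than all values in $B$. Every point other than $z^*$ has a neighbour of smaller value:

- For a point outside $B$, move towards $z^*$.
- For $z\in B$ with $\alpha_z=1$, we have $z\ne o$. Move to an adjacent grid point with smaller $\ell$.
- For $z\in B$ with $\alpha_z=0$, move to a successor that lies outside $B$ or has $\alpha$-value $0$.

So $c$ is unimodal with minimizer $z^*$. It also reaches the given accepting leaf. By (*), $z^*=z_\sigma\in B$, a contradiction. This proves the claim.

Write $\xi_S=\prod_{y\in S}\xi_y$. By the claim, each term of (4.1) expands modulo $2$ into a sum of binomials

$$\xi_S+\xi_{S\cup\{z\}},\qquad z\notin S,\quad |S|+1<N,\quad S\text{ contains all successors of }z.\tag{4.2}$$

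*Step 3: no such identity exists.* Form a graph on the subsets of $X_I$ of size less than $N$, joining $S$ to $S\cup\{z\}$ under the conditions in (4.2). Let $\mathcal C$ be the component of the empty set. We show that no member of $\mathcal C$ contains $o$.

Consider the paths that start at $o$, move to successors, and end on the diagonal $\ell=N-1$. The empty set misses all of them, and a set containing $o$ meets all of them. Suppose there is a walk in the graph from the empty set to a set containing $o$. Let $S'$ be the first set on the walk that meets all these paths. Then $S'=S\cup\{z\}$, where the preceding set $S$ misses some path $\gamma$, and $z\in\gamma$. Since $S$ contains all successors of $z$, the point $z$ is the last point of $\gamma$.

To a step $(i,j)\to(i+1,j)$ of $\gamma$, attach the ray $(i,j+1),(i,j+2),\dots$, continued up to the diagonal. To a step $(i,j)\to(i,j+1)$, attach the ray $(i+1,j),(i+2,j),\dots$ in the same way. Because $\gamma$ is monotone, these $N-1$ rays are disjoint from each other and from $\gamma$. Following $\gamma$ and then turning onto a ray gives another path, and $S'$ can meet it only on the ray. So $S'$ contains $z$ and a point of each ray. Thus $|S'|\ge N$, which is impossible.

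The monomials $\xi_S$ with $o\notin S$ form a basis of the $GF(2)$-valued functions on $\{\xi:\xi_o=0\}$. Define a linear functional $\mathcal E$ by $\mathcal E(\xi_S)=1$ if $S\in\mathcal C$, and $\mathcal E(\xi_S)=0$ otherwise. This formula also holds when $o\in S$, because then $\xi_S=0$ and $S\notin\mathcal C$. Now $\mathcal E$ vanishes on every binomial (4.2), while $\mathcal E(1)=1$. This contradicts (4.1). Hence $q^2\ge N$. □

## 5. Gradient Descent Algorithm

Let $X$ be bounded and let $F$ be given by (2.2). Let $\Lambda$ be an upper bound on $X$ for both $\|\nabla^2F\|_2$ and $4\|\nabla F\|_\infty$. Every first and second partial derivative of $F$ is $O(n(\mu+\max|v|))$. So one may take $\Lambda=Cn^2(\mu+\max|v|)$ with an absolute constant $C$. For $v=\arctan f-2$ we have $|v|<4$, and the step size can be chosen without any knowledge of $f$.

**Algorithm**

*Step 0.* Choose $x^0\in X$ and $0<\eta<1/\Lambda$. Set $k:=0$.

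*Step 1.* Find an integer point $z^k$ nearest to $x^k$, and evaluate $f$ at $z^k$ and its neighbours.

*Step 2.* Set $x^{k+1}:=x^k-\eta\nabla F(x^k)$ and $k:=k+1$. Go to Step 1.

**Theorem 5.1.** *The iterates stay in $X$. For almost every $x^0\in X$, they converge to a discrete local minimizer of $f$, and for every $k$ either $z^{k+1}=z^k$ or $z^{k+1}$ is a neighbour of $z^k$ with $f(z^{k+1})<f(z^k)$.*

*Proof.* Put $G(x)=x-\eta\nabla F(x)$. Its Jacobian is symmetric positive definite on $X$, so $G_j$ is strictly increasing in $x_j$. By (2.4), $-\nabla F$ never points out of $X$ on a facet. These two facts give $G(X)\subseteq X$.

Since $G$ is a local diffeomorphism, preimages of null sets are null. Hence for almost every $x^0$, no iterate has a coordinate in $Z+1/2$. Let $x$ be such an iterate and let $z$ be its nearest integer point. Suppose that $G_j(x)>z_j+1/2$; the opposite direction is symmetric. Let $x'$ be obtained from $x$ by replacing $x_j$ with $z_j+1/2$. Monotonicity gives $G_j(x')>z_j+1/2$, so $\partial_jF(x')<0$. By (2.5), $f(z+e_j)<f(z)$ and $\omega_j>0$. The latter means that $t_i<1/4$ for all $i\ne j$. Each coordinate moves by less than $1/4$, so the integer point nearest to $G(x)$ is $z+e_j$. This proves the statement about $z^k$.

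The inequality $F(G(x))\le F(x)-\frac\eta2\|\nabla F(x)\|_2^2$ shows that $\nabla F(x^k)\to0$. There are finitely many critical points and the steps tend to zero, so $x^k$ converges to a critical point.

We finish as in Lee et al. [2016]. By Lemma 2.4, a critical point of positive index is a hyperbolic fixed point of $G$ with an eigenvalue greater than one. By the stable manifold theorem (Shub [1987]), the points whose forward orbits stay in a small neighbourhood of it lie on a $C^1$ manifold of dimension less than $n$. The starting points that converge to it lie in the countable union of the iterated preimages of this manifold, which is a null set. So for almost every $x^0$ the limit has index zero, and it is a discrete local minimizer. □
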